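\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\curl}{curl}

\title{A Lower Bound on the Nonlinear Amplification of\\ Streamwise Forcing in Wall-Bounded Shear Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the perturbations of a parallel flow are streamwise constant, the gain from a streamwise body force is proportional to the Reynolds number $Re$. We prove that it is larger by a power of $Re$ when they may vary along the stream. Consider any smooth, non-constant, non-rotating parallel flow in a pipe or channel with no-slip walls and a fixed streamwise period. For every $\epsilon>0$ and all large $Re$, we construct a purely streamwise force, bounded pointwise by $Re^{-5/3+\epsilon}$, under which the three-dimensional Navier--Stokes solution passes from the laminar state to a streak of order one. The $L^2$ gain and the gain for persistent forcing are therefore at least $Re^{5/3-\epsilon}$. In particular, no storage functional extends to three dimensions the $O(Re^{3/2})$ bound on the streamwise gain that Ahmadi, Valmorbida, Gayme and Papachristodoulou computed for streamwise constant flows. In plane Couette, plane Poiseuille and Hagen--Poiseuille flow, such forces reproduce, as $Re\to\infty$, the streak generated by any prescribed roll of size $1/Re$ with zero spanwise or azimuthal mean. We do not prove that the exponent $5/3$ is optimal.
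\end{abstract}

\section{Introduction}

\subsection{Literature Review}

The response of a shear flow to a body force depends strongly on the direction of the force. For the linearized equations and streamwise constant perturbations, the induced $L^2$ gain is of order $Re^2$ from the two cross-stream components and of order $Re$ from the streamwise one \cite{J04,JB05}. Cross-stream forces drive rolls, which the lift-up effect turns into streaks. A streamwise constant force along the stream drives no rolls.

Ahmadi, Valmorbida, Gayme and Papachristodoulou \cite{AVGP} carried this componentwise analysis to the nonlinear equations, for perturbations invariant in one direction. Their storage functionals are weighted energies of the type introduced by Joseph and Hung \cite{JH71}. For plane Couette, plane Poiseuille and pipe flow they computed the bounds $\eta_x^2=O(Re^3)$ on the squared streamwise gain and $O(Re^4)$ on the other two. They also considered forces that are only bounded in time, and proposed stability to such persistent forces as an indicator of transition. Real disturbances vary along the stream, so one would like to know whether a better storage functional could give the same bounds without the invariance assumption.

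Streamwise variation opens a second route to streaks, in which oblique waves drive rolls through their Reynolds stress. This route was found in simulations \cite{SH92}, was analysed for initial disturbances by formal asymptotics \cite{C02}, and underlies vortex--wave interaction theory \cite{HS91,HS10}. For forced flows it has been studied by numerical optimization \cite{RSC} and by weakly nonlinear expansion. The work closest to ours is that of Bo\v{z}i\'c, Dwivedi and Jovanovi\'c \cite{BDJ}, who compute the streaks produced by oblique forcing in an expansion in the forcing amplitude. See \cite{MCK} on the consistency of weakly nonlinear expansions in non-normal systems.

Rigorous work at high $Re$ has mostly concerned initial disturbances \cite{BGM}. Chen, Wei and Zhang \cite{CWZ} proved that plane Couette flow between no-slip walls is stable to data of size $c/Re$ in $H^2$, and the recent preprints \cite{Pipe,Turb} treat threshold questions for pipe and channel flows. In control theory, Coron and Lissy \cite{CL} proved local null controllability by a force with one nonzero component. Global approximate controllability by such a force was obtained recently \cite{Ctrl1,Ctrl2}. These controllability statements hold at fixed viscosity and do not say that the force is small.

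\subsection{Contribution}

We study how far the bound of \cite{AVGP} on the streamwise gain can be improved. Within the streamwise constant class the answer is elementary: $\eta_x^2=O(Re^3)$ can be lowered to $O(Re^2)$, with a sharp constant. Our main result shows that outside this class
\[
\eta_x^2\ \ge\ Re^{10/3-\epsilon}
\]
for every smooth non-constant parallel flow without rotation, every fixed streamwise period, every $\epsilon>0$ and all large $Re$.

If arbitrary forces are allowed, the gain may be infinite, because a force may carry the flow to a sustained non-laminar state. That would not tell us how weak a force can be and still have a large effect. We show that a pointwise amplitude $Re^{-5/3+\epsilon}$ is enough for a response of order one, along a solution that afterwards returns to the laminar state. The streamwise constant theory requires an amplitude of order $Re^{-1}$. To our knowledge, no earlier rigorous result improves on the exponent $1$ for streamwise forcing of a linearly stable flow.

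The physical ingredients are known. We use Kelvin waves amplified by the Orr and lift-up mechanisms \cite{M67,FI93}, localized as in short-wave stability theory \cite{LH91}. Prescribing a Reynolds stress by fast oscillations is a standard device of convex integration \cite{DS13}, and mean forces produced by oscillations also appear in \cite{Ctrl2}. Two observations turn these ingredients into an exact solution. First, although the phase of a wave is very sensitive to the mean flow, its stress is not. The coupled wave--mean problem can thus be solved to any order by finitely many iterations. Second, damping the streamwise component of the error is enough to make the error energy stable. The remaining residual can thus be absorbed by a negligible streamwise force, with no spectral information about the base flow or the streak.

\subsection{Organization}

Section~\ref{s:model} sets out the equations, and Section~\ref{s:io} states the results on gains. Section~\ref{s:con} gives the construction. Section~\ref{s:ex} identifies the streaks that can be produced in three classical flows, and Section~\ref{s:disc} lists what remains open. The longer proofs are in the appendices.

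\section{The Flow Perturbation Model}\label{s:model}

The cross-section $D$, with coordinates $(y,z)$, is a smooth bounded domain in $\mathbb R^2$ or the strip $-1<y<1$ with a fixed period in $z$. The flow domain is $\Omega=\mathbb T\times D$, where $\mathbb T=\mathbb R/L\mathbb Z$ has coordinate $x$. The base flow is $U(y,z)e_1$, where $U\in C^\infty(\overline D)$ is non-constant and independent of $Re$. Any force needed to maintain it is not counted as an input. With $\nu=1/Re$, the perturbation satisfies
\begin{equation}\label{NS}
\mathcal N(u,p):=\partial_tu+U\partial_xu+(u\cdot\nabla U)e_1+u\cdot\nabla u+\nabla p-\nu\Delta u=d,\qquad \nabla\cdot u=0.
\end{equation}
We impose $u=0$ on the walls and at $t=0$. Both $u$ and $p$ are periodic in the periodic directions. A \emph{strong} solution belongs to $L^\infty H^1\cap L^2H^2$ on bounded time intervals, and is unique \cite{T}.

We write $\|\cdot\|$ for the spatial $L^2$ norm and set
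\[
\|u\|_{(2)}=\Big(\int_0^\infty\|u(t)\|^2dt\Big)^{1/2},\qquad \|u\|_{(\infty)}=\sup_{t\ge0}\|u(t)\|.
\]
The subscript $\perp$ denotes the cross-stream part of a vector or tensor. The first Dirichlet eigenvalue of $D$, and hence of $\Omega$, is $\lambda_1$.

Let an overbar denote the average in $x$. Split $u=\bar u+u'$ and put
\[
\bar u=\theta e_1+\nu V,\qquad s=\nu t,\qquad \Sigma=\nu^{-2}\,\overline{u'\otimes u'},\qquad f=-\nabla\cdot\Sigma ,
\]
where $V$ is a cross-stream field. If $\bar d=0$, the average of \eqref{NS} is
\begin{equation}\label{mean}
\begin{aligned}
\partial_sV+V\cdot\nabla V+\nabla P-\Delta V&=f_\perp,\qquad \nabla\cdot V=0,\\
\partial_s\theta+V\cdot\nabla(U+\theta)-\Delta\theta&=\nu f_1,
\end{aligned}
\end{equation}
with $\theta$ and $V$ zero on the walls. The remaining part of \eqref{NS} is $\mathcal W(\bar u;u',p')=d$, where
\begin{equation}\label{fluc}
\mathcal W=\partial_tu'+(Ue_1+\bar u)\cdot\nabla u'+u'\cdot\nabla(Ue_1+\bar u)+u'\cdot\nabla u'-\overline{u'\cdot\nabla u'}+\nabla p'-\nu\Delta u'.
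\end{equation}

Let $H$ be the $L^2$ closure of the smooth, compactly supported, divergence-free fields on $D$, and let $\mathbb P$ be the orthogonal projection onto $H$. We call elements of $H$ \emph{rolls}. For $f=0$, system \eqref{mean} is the streamwise constant model, and it does not contain $Re$. Its solution with $\theta(0)=0$ and $V(0)=V_0\in H$ has a streamwise component that we denote by $\Theta[V_0](s)$. This is the streak generated by the initial velocity $V_0/Re$.

\section{Input-Output Properties}\label{s:io}

We consider the worst-case amplification and the response to persistent forcing of \cite[Definitions 3.2 and 3.3]{AVGP}, for the streamwise input alone. We admit only small forces, which makes a lower bound stronger.

\begin{defi}[Streamwise gains]\label{d:gain}
For $r\in\{2,\infty\}$, let $\eta_x^{(r)}$ be the supremum of $\|u\|_{(r)}/\|g\|_{(r)}$ over the forces $d=ge_1$ with $|g|\le Re^{-3/2}$ and $0<\|g\|_{(2)}<\infty$ for which \eqref{NS} has a global strong solution $u$.
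\end{defi}

\subsection{Streamwise Constant Perturbations}

The following energy estimate is included for comparison.

\begin{prop}\label{p:sc}
If $d$ is independent of $x$, then for $r\in\{2,\infty\}$
\[
\|u\|_{(r)}\le\frac{Re}{\lambda_1}\|d_1\|_{(r)}+\Big(\frac{Re}{\lambda_1}+\frac{Re^2}{\lambda_1^2}\sup|\nabla U|\Big)\|d_\perp\|_{(r)}.
\]
If Definition~\ref{d:gain} is restricted to forces independent of $x$, both gains equal $Re/\lambda_1$.
\end{prop}

\subsection{Three-Dimensional Perturbations}

On the open set $D_*=\{\nabla U\ne0\}\subset D$, let $\tau$ be the unit vector obtained by rotating $\nabla U/|\nabla U|$ through a right angle. For a real function $\varphi\in C_c^\infty(D_*)$, define the roll
\begin{equation}\label{Vphi}
V_\varphi=-\mathbb P\,\nabla\cdot(\varphi^2\,\tau\otimes\tau).
\end{equation}
No smallness is required of $\varphi$.

\begin{thm}\label{t:main}
Let $D$, $L$ and $U$ be as in Section~\ref{s:model}. Fix $\varphi\in C_c^\infty(D_*)$ and $\epsilon>0$. For all sufficiently large $Re$ there is a continuous force $d=ge_1$ with the following properties.
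\begin{enumerate}
\item[I)] $\sup|g|\le Re^{-5/3+\epsilon}$ and $\|g\|_{(2)}\le Re^{-7/6+\epsilon}$.
\item[II)] $g=g_0+g_1$, where $\overline{g_0}=0$, the support of $g_0$ lies in $(0,Re)\times\mathbb T\times\supp\varphi$, and $\sup|g_1|\le Re^{-3}$.
\item[III)] Equation \eqref{NS} has a global strong solution $u$. It satisfies $\|u(t)\|\to0$ as $t\to\infty$, and
\[
\sup_{t\ge0}\big\|u(t)-\Theta[V_\varphi](t/Re)\,e_1\big\|\longrightarrow0\qquad\text{as }Re\to\infty .
\]
\end{enumerate}
\end{thm}

By II), the response of the linearized equations to the same force has an $x$-average of size $O(Re^{-2})$. The streak is therefore a nonlinear effect.

\begin{cor}\label{c:gain}
Let $D$, $L$ and $U$ be as in Section~\ref{s:model}, and let $\epsilon>0$. For all sufficiently large $Re$,
\[
\eta_x^{(2)}\ge Re^{5/3-\epsilon},\qquad \eta_x^{(\infty)}\ge Re^{5/3-\epsilon}.
\]
In particular, suppose that a non-negative functional $\mathcal V$ with $\mathcal V(0)=0$ satisfies, in integrated form, the dissipation inequality
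\begin{equation}\label{diss}
\frac{d\mathcal V(u)}{dt}\le-\|u\|^2+\eta_x^2\|d_1\|^2+\eta_y^2\|d_2\|^2+\eta_z^2\|d_3\|^2
\end{equation}
along all strong solutions of \eqref{NS}. Then $\eta_x^2\ge Re^{10/3-2\epsilon}$, whatever the values of $\eta_y$ and $\eta_z$.
\end{cor}

The theorem is proved in the next section. Proposition~\ref{p:sc} and Corollary~\ref{c:gain} are proved in Appendix~\ref{a:gain}.

\section{Construction of the Forcing}\label{s:con}

\subsection{Scales}

Put $\delta=\min(\epsilon/3,1/10)$. For small $\nu$, choose $k\in(2\pi/L)\mathbb N$ between $\nu^{-\delta}$ and $2\nu^{-\delta}$, and set
\begin{equation}\label{scales}
T=(\nu k^2)^{-1/3},\qquad A=\nu k,\qquad J=\lfloor T^2\rfloor .
\end{equation}
We shall use the identities
\begin{equation}\label{ids}
A^2T^3=\nu,\qquad \nu kT^2=\frac1{kT},\qquad AT=\frac1{kT^2},\qquad \frac A{T^2}=\nu^{5/3}k^{7/3}.
\end{equation}

The idea behind these scales is as follows. A wave of wavenumber $k$ in a shear survives viscosity for a time $T$. A streamwise force of size $A/T^2$, tilted against the shear and applied for a time $T$, creates a wave of amplitude $A/T$. When the shear turns the wave upright, its amplitude rises to $A$. It stays at that level for a further time $T$, with cross-stream velocity along $\tau$. A train of $J$ such pulses delivers a stress impulse $JA^2T\approx\nu$, which is the size of roll that makes a streak of order one. The slow growth of $k$ lets us keep the waves away from the walls.

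Cover $\supp\varphi$ by the interiors of closed discs $B_1,\dots,B_I\subset D_*$. Take them so small that on each disc some constant cross-stream vector $\ell$ has $\ell\cdot\tau\ne0$. Write $\varphi^2=\sum_i\varphi_i^2$, with $\varphi_i$ smooth and supported inside $B_i$, and let $G=\bigcup_iB_i$. We assign $J$ consecutive time slots of length $kT$ to each disc. The pulses then end at
\[
t_*=IJkT,\qquad s_*=\nu t_*\le I/k .
\]

From now on all objects are families indexed by small $\nu$. Constants do not depend on $\nu$ or on the slot, and $\partial^\alpha$ denotes derivatives in $(y,z)$.

\begin{defi}
A smooth pair $\m=(\theta,V)$ on $[0,s_*]\times G$ is \emph{admissible} if $\theta(0)=0$ and $|\partial^\alpha V|+|\partial^\alpha\partial_s\theta|\le C_\alpha$ for every $\alpha$. A smooth tensor $\Sigma$ supported in $(0,s_*)\times G$ has \emph{size} $h=h(\nu)$ if, for every $\alpha$,
\[
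\int_0^{s_*}\sup_{G}|\partial^\alpha\Sigma|\,ds+k^{-2}\sup|\partial^\alpha\Sigma|\le C_\alpha h .
\]
\end{defi}

Admissible pairs form a linear space.

\subsection{Waves on a Given Mean Flow}

\begin{prop}\label{p:wave}
Fix $N\ge1$. There is a rule that assigns to each admissible $\m=(\theta,V)$ smooth real fields $u'$, $p'$ and $g_0$. They have zero $x$-average and are supported in $(0,t_*)\times\mathbb T\times\supp\varphi$, and $\nabla\cdot u'=0$. With $\Sigma[\m]=\nu^{-2}\overline{u'\otimes u'}$, they satisfy:
\begin{enumerate}
\item[(a)] $|\mathcal W(\theta e_1+\nu V;u',p')-g_0e_1|\le C\nu^N$;
\item[(b)] $|g_0|\le C\nu^{5/3}k^{7/3}$ and $\|g_0\|_{(2)}\le C\nu^{7/6}k^{4/3}$;
\item[(c)] $|u'|\le C\nu k$, $|\nabla u'|\le C$ and $\int\sup_\Omega|u'|^2\,dt\le C\nu$;
\item[(d)] $\Sigma[\m]$ has size $1$, and $\int_0^{s_*}\Sigma[\m]_\perp\,ds\to\varphi^2\tau\otimes\tau$ uniformly as $\nu\to0$;
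\item[(e)] if $\m'$ is also admissible and $0<h(\nu)\le1$, then $\Sigma[\m+h\m']-\Sigma[\m]$ has size $hk^{-1/2}$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{a:wave}.

\subsection{The Mean Flow Driven by the Waves}

Let $\m[\Sigma]$ be the solution of \eqref{mean} on $[0,\infty)\times D$ with zero initial data. It is smooth, because the problem is two-dimensional and the force is smooth and vanishes near $s=0$.

\begin{prop}\label{p:mean}
Let $\Sigma$ have size $1$, and let $(\theta,V)=\m[\Sigma]$.
\begin{enumerate}
\item[(a)] For an absolute exponent $n_0\ge1$ and all $s\ge0$,
\[
\|\theta\|+\|V\|\le Ce^{-\lambda_1s/2},\qquad \int_0^\infty\|\nabla V\|^2ds\le C,\qquad \|(\theta,V)\|_{C^1(\overline D)}\le Ck^{n_0}.
\]
\item[(b)] The restriction of $\m[\Sigma]$ to $[0,s_*]\times G$ is admissible.
\item[(c)] If $\Sigma'-\Sigma$ has size $h\le1$, then $h^{\rho-1}(\m[\Sigma']-\m[\Sigma])$ is admissible for each fixed $\rho\in(0,1)$.
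\item[(d)] If $\int_0^{s_*}\Sigma_\perp\,ds\to\varphi^2\tau\otimes\tau$ uniformly, then $\sup_s\|\theta(s)-\Theta[V_\varphi](s)\|\to0$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{a:mean}. Together, the two propositions give an approximate solution of any order.

\begin{prop}\label{p:app}
For every $N$ there is an admissible $\m$ with the following property. Let $u'$ and $g_0$ be assigned to $\m$ by Proposition~\ref{p:wave}, and let $(\theta,V)=\m[\Sigma[\m]]$. Then $\tilde u=\theta e_1+\nu V+u'$ satisfies, for some pressure $\tilde p$,
\[
\mathcal N(\tilde u,\tilde p)=g_0e_1+R,\qquad |R|\le C\nu^N,\qquad R=0\ \text{ for }t\ge t_* .
\]
\end{prop}

\begin{proof}
Set $\m_0=0$ and $\m_{n+1}=\m[\Sigma[\m_n]]$. Each iterate is admissible. We claim that $k^{n/4}(\m_{n+1}-\m_n)$ is admissible for each fixed $n$. This is clear for $n=0$. If it holds for $n-1$, Proposition~\ref{p:wave}(e) with $h=k^{-(n-1)/4}$ shows that $\Sigma[\m_n]-\Sigma[\m_{n-1}]$ has size $k^{-(n+1)/4}$. Proposition~\ref{p:mean}(c) with $\rho=1/(n+1)$ then gives the claim for $n$.

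Fix $n\ge4N/\delta$ and take $\m=\m_n$. The mean equations hold exactly for $\tilde u$. Let $Y$ be the difference between the velocities $\theta e_1+\nu V$ of $\m_{n+1}$ and $\m_n$. The residual $R$ is the error in Proposition~\ref{p:wave}(a) plus $Y\cdot\nabla u'+u'\cdot\nabla Y$. By the claim and Proposition~\ref{p:wave}(c), the added terms are $O(k^{-n/4})=O(\nu^N)$.
\end{proof}

\subsection{An Exact Solution}

The residual $R$ has cross-stream components, so it cannot be made part of the input. The streak may also be unstable, in which case $R$ need not have a small effect. A small streamwise correction deals with both difficulties.

\begin{prop}\label{p:exact}
Take $N=4n_0+8$ in Proposition~\ref{p:app}. For small $\nu$ there is a continuous function $g_1$ such that \eqref{NS}, with $d=(g_0+g_1)e_1$, has a global strong solution $u=\tilde u+w$. Moreover,
\[
\sup|g_1|+\|g_1\|_{(2)}+\|w\|_{(\infty)}\le\nu^3,\qquad \lim_{t\to\infty}\|w(t)\|=0 .
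\]
\end{prop}

The proof is in Appendix~\ref{a:exact}.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Take $g=g_0+g_1$. Since $7\delta/3<\epsilon$ and $t_*<1/\nu$, items I) and II) follow from Propositions~\ref{p:wave} and~\ref{p:exact}. For III), write
\[
u-\Theta[V_\varphi]e_1=(\theta-\Theta[V_\varphi])e_1+\nu V+u'+w .
\]
The first term tends to zero in $\|\cdot\|_{(\infty)}$ by part (d) of Propositions~\ref{p:wave} and~\ref{p:mean}. The others are $O(\nu k)$. The decay in time follows from Propositions~\ref{p:mean}(a) and~\ref{p:exact}.
\end{proof}

\section{Examples}\label{s:ex}

For the three non-rotating flows treated in \cite{AVGP}, the special form \eqref{Vphi} is almost no restriction. Let $H_0$ be the space of rolls with zero spanwise mean in a channel, or with zero azimuthal mean in the pipe. That is, $H_0$ is the orthogonal complement in $H$ of the fields $c(y)e_z$, or of the fields $c(r)e_\vartheta$ in polar coordinates.

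\begin{cor}\label{c:all}
For plane Couette, plane Poiseuille and Hagen--Poiseuille flow, items I) and III) of Theorem~\ref{t:main} hold with $V_\varphi$ replaced by any $V_0\in H_0$.
\end{cor}

The map $V_0\mapsto\Theta[V_0]$ is continuous from $H$ to $L^\infty(0,\infty;L^2)$; see Appendix~\ref{a:mean}. By a diagonal argument, it is enough to approximate each $V_0\in H_0$ by rolls $V_\varphi$. Consider the linear space
\[
X=\{-\mathbb P\nabla\cdot(\varrho\,\tau\otimes\tau):\ \varrho\in C_c^\infty(D_*)\},
\]
where $\varrho$ may change sign. We check in each geometry that every element of $X$ is some $V_\varphi$, and that $X^\perp\subset H_0^\perp$. These two facts prove the corollary.

\subsection{Plane Couette and Plane Poiseuille Flow}

Here $U=y$ or $U=1-y^2$, and $\tau=\pm e_z$. Given $\varrho$, choose $\chi(y)\in C_c^\infty(D_*)$ equal to $1$ on $\supp\varrho$, and a constant $c>\sup|\varrho|$. The function $\varphi=\chi\sqrt{c+\varrho}$ is smooth and satisfies $\varphi^2=\varrho+c\chi^2$. The tensor $\chi^2e_z\otimes e_z$ has zero divergence, so $V_\varphi$ is the element of $X$ defined by $\varrho$.

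If $W\in H$ is orthogonal to $X$, then $\partial_zW_z=0$ in $D_*$. This set has full measure, so $W_z$ depends only on $y$. Incompressibility and the wall condition give $W_y=0$. Hence $W\in H_0^\perp$.

\subsection{Hagen--Poiseuille Flow}

Here $U=1-r^2$, $D_*=\{0<r<1\}$ and $\tau=\pm e_\vartheta$. We choose $\varphi$ as before, with $\chi=\chi(r)$. The extra force $\nabla\cdot(\chi^2e_\vartheta\otimes e_\vartheta)=-\chi^2e_r/r$ is a gradient, which $\mathbb P$ removes.

If $W\in H$ is orthogonal to $X$, then $\partial_\vartheta W_\vartheta+W_r=0$ in $D_*$. Incompressibility gives $\partial_rW_r=0$, so $W_r=0$ by the wall condition. Then $\partial_\vartheta W_\vartheta=0$, and again $W\in H_0^\perp$.

\section{Discussions}\label{s:disc}

Table~\ref{tab} collects the results. The streamwise bound of \cite{AVGP} can be improved by a factor of $Re$ in $\eta_x^2$, and by no more, in the class for which it was derived. Outside that class it fails, and the failure is a property of the Navier--Stokes equations that no storage functional can repair.

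\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
Perturbations & Squared $L^2$ gain & Amplitude for an order-one response\\ \hline
Streamwise constant \cite{AVGP} & $O(Re^3)$ & --\\
Streamwise constant, exact & $Re^2/\lambda_1^2$ & order $Re^{-1}$ is necessary\\
Three-dimensional & $\ge Re^{10/3-\epsilon}$ & $Re^{-5/3+\epsilon}$ is sufficient
\end{tabular}
\caption{Response to a streamwise force at large $Re$, for a fixed streamwise period.}\label{tab}
\end{table}

Two questions remain open. The first is whether $5/3$ is the optimal exponent for linearly stable flows such as plane Couette flow. There is a heuristic reason to expect so. By \eqref{mean}, waves of amplitude about $Re^{-1}$ are needed, and the Kelvin waves of Appendix~\ref{a:wave} amplify a force in any direction by at most about $Re^{2/3}$. We have not proved a matching stability theorem. It would seem to require estimates like those of \cite{CWZ} for rough forces.

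The second question concerns transition. Corollary~\ref{c:all} produces the streaks of rolls whose amplitude is an arbitrarily large multiple of $1/Re$. We do not claim that they break down. The force is a worst case: its phases are adapted to the mean flow, and its small part $g_1$ holds the solution near the streak. It would be interesting to know what happens when $g_1$ is removed.

\appendix

\section{Proof of Proposition~\ref{p:wave}}\label{a:wave}

To prove (e) along with the other statements, we carry out the construction for $\m+\sigma\m'$, $0\le\sigma\le1$. We still call this pair $(\theta,V)$. In this appendix, $\partial^\alpha$ includes derivatives in $\sigma$. The formulas for each $\sigma$ involve only the pair at that $\sigma$, so they define a single rule.

\subsection{One time slot}

Fix a slot, with its disc $B_i$ and vector $\ell$. Shift time so that the slot is $-2T\le t\le(k-2)T$, and let $U_0$ be the value of $U+\theta$ at the new time origin. Since $s_*\le I/k$, admissibility gives
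\begin{equation}\label{U0}
|\partial^\alpha(U_0-U)|\le C_\alpha/k .
\end{equation}
On $B_i$, put $S=|\nabla U_0|$ and $n=\nabla U_0/S$, and let $\tau_0$ be $n$ rotated through a right angle. Components in the frame $(e_1,n,\tau_0)$ carry the subscripts $1,n,\tau$. For small $\nu$, both $S$ and $|\ell_\tau|$ are bounded below. Define
\[
\Phi=x+\ell\cdot(y,z)-tU_0,\qquad \xi=\nabla\Phi=e_1+(\ell_n-St)\,n+\ell_\tau\tau_0,\qquad \kappa=(1+\ell_\tau^2)^{1/2}.
\]
Then $(\partial_t+U_0\partial_x)\Phi=0$. With $\jp t=1+|t|$, we have $|\xi|\ge c\jp t$ and $|\partial^\alpha\xi|\le C_\alpha\jp t$.

For a function $a(t,y,z,\sigma)$, write $a\prec h(t)$ if
\[
|\partial^\alpha a|\le C_{\alpha,\gamma}\,h(t)\jp{t/T}^{-\gamma}\qquad\text{for all }\alpha\text{ and all }\gamma\ge0 .
\]
In such bounds a factor $\jp t$ may be replaced by $T$, because $\jp t\le T\jp{t/T}$. Let $\varpi(t)=\jp t^{-1}$ for $t\le0$ and $\varpi(t)=1$ for $t\ge0$. We use two classes:
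\[
a\in\cA(\varepsilon)\ \text{ if }\ a\prec\varepsilon\varpi,\qquad a\in\cF(\varepsilon)\ \text{ if }\ a\prec\varepsilon\varpi/\jp t .
\]
A \emph{wave} is a real sum $\sum_{j\neq0}a_je^{\ii jk\Phi}$ over a finite set of integers independent of $\nu$. Its amplitudes $a_j$ are smooth, independent of $x$, supported in $\supp\varphi_i$, and zero near $t=-2T$. A wave belongs to a class if all its amplitudes do.

Split \eqref{fluc} as $\mathcal W=\mathcal L(u',p')+\mathcal Cu'+\mathcal Q(u',u')$, where
\begin{gather*}
\mathcal L(v,p)=\partial_tv+U_0\partial_xv+(v\cdot\nabla U_0)e_1+\nabla p-\nu\Delta v,\\
\mathcal Cv=Z\cdot\nabla v+v\cdot\nabla Z,\qquad Z=(U+\theta-U_0)e_1+\nu V,\qquad
\mathcal Q(v,v')=v\cdot\nabla v'-\overline{v\cdot\nabla v'} .
\end{gather*}
If $v\in\cA(\varepsilon)$ and $v'\in\cA(\varepsilon')$ are divergence-free waves, then
\begin{equation}\label{pert}
\mathcal Cv\in\cF\big(\varepsilon/(kT)\big),\qquad \mathcal Q(v,v')\in\cF(T\varepsilon\varepsilon').
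\end{equation}
Indeed, admissibility gives $Z_1=O(\nu\jp t)$ and $Z_\perp=O(\nu)$, hence $k\,\xi\cdot Z=O(\nu k\jp t)$, with all derivatives. The amplitudes of $\mathcal Cv$ are therefore $\prec\varepsilon\nu k\jp t\varpi$, and \eqref{ids} gives the first claim. For the second, incompressibility reads $\ii jk\,\xi\cdot a_j=-\nabla\cdot a_j$. The harmonics $j$ and $j'$ thus contribute the amplitude
\[
a_j\cdot\nabla a'_{j'}-(j'/j)(\nabla\cdot a_j)\,a'_{j'}\prec\varepsilon\varepsilon'\varpi ,
\]
which lies in $\cF(T\varepsilon\varepsilon')$.

\subsection{The linear problem}

\begin{lemma}\label{l:lin}
For each wave $F\in\cF(\varepsilon)$ there are a divergence-free wave $v\in\cA(\varepsilon k^{1/4})$ and a scalar wave $p$ such that $\mathcal L(v,p)-F\in\cF(\varepsilon k^{-3/4})$.
\end{lemma}

\begin{proof}
We treat one harmonic $j>0$, whose amplitude we also call $F$, and take complex conjugates for $-j$. For $v=ae^{\ii jk\Phi}$ and $p=(\ii jk)^{-1}\hat p\,e^{\ii jk\Phi}$, the amplitude of $\mathcal L(v,p)$ is
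\begin{equation}\label{amp}
\Big[\partial_ta+Sa_ne_1+\xi\hat p+\mu a\Big]+\frac{\nabla\hat p}{\ii jk}-\nu\big(2\ii jk\,\xi\cdot\nabla a+\ii jk(\nabla\cdot\xi)a+\Delta a\big),
\end{equation}
where $\mu=j^2|\xi|^2/T^3$. Set the bracket equal to $F$, with $a(-2T)=0$ and
\[
\hat p=(\xi\cdot F-2Sa_n)/|\xi|^2 .
\]
This is a linear ordinary differential equation at each point. Since $\partial_t\xi=-Sn$, it gives $(\partial_t+\mu)(\xi\cdot a)=0$, and so $\xi\cdot a=0$. The variables $q=|\xi|^2a_n$ and $\zeta=\ell_\tau a_1-a_\tau$ satisfy
\begin{equation}\label{qz}
(\partial_t+\mu)q=\kappa^2F_n-\xi_n(F_1+\ell_\tau F_\tau),\qquad
(\partial_t+\mu)\zeta=\ell_\tau F_1-F_\tau-S\ell_\tau a_n .
\end{equation}
They determine $a$ through
\begin{equation}\label{rec}
a_n=\frac q{|\xi|^2},\qquad a_1=\frac{\ell_\tau\zeta-\xi_na_n}{\kappa^2},\qquad a_\tau=-\frac{\zeta+\ell_\tau\xi_na_n}{\kappa^2}.
\end{equation}

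For $t'\le t$, put $E=T^{-3}\int_{t'}^t\jp r^2dr$. Then $E\ge(t-t')^3/(12T^3)$. Also $\int_{t'}^t\mu\ge cE$ and $|\partial^\alpha\int_{t'}^t\mu|\le C_\alpha E$. Hence
\[
\Big|\partial^\alpha\exp\Big(-\int_{t'}^t\mu\Big)\Big|\le C_{\alpha,\gamma}\jp{(t-t')/T}^{-\gamma}.
\]
Since $\jp{t/T}\le\jp{(t-t')/T}\jp{t'/T}$, Duhamel's formula shows that a right-hand side $\prec h$ in \eqref{qz} gives a solution $\prec\int_{-2T}^th$. With $\mathsf L=\log(1/\nu)$, we have on the slot
\[
\int_{-2T}^t\varpi\,dt'\le C\mathsf L\jp t\varpi(t),\qquad \int_{-2T}^t\frac{\varpi}{\jp{t'}}\,dt'\le C\mathsf L\varpi(t).
\]
We obtain in turn $q\prec\varepsilon\mathsf L\jp t\varpi$, then $a_n\in\cF(\varepsilon\mathsf L)$, and then $\zeta,a\in\cA(\varepsilon\mathsf L^2)$. It follows that $\hat p$, $\xi\hat p$ and $\mu a$ lie in $\cF(\varepsilon\mathsf L^2)$. By the equation, so does $\partial_ta$. The terms outside the bracket in \eqref{amp} are then in $\cF(\varepsilon\mathsf L^2/k)$, since $\nu kT^2\le1/k$.

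Finally, add to $a$ the amplitude
\[
a^c=-(\ii jk)^{-1}(\nabla\cdot a)\,e_1\in\cA(\varepsilon\mathsf L^2/k).
\]
Because $\xi\cdot e_1=1$ and $\nabla\cdot a^c=0$, the wave is now exactly divergence-free. We have $a^c_n=0$. The remaining contributions of $a^c$ to \eqref{amp} lie in $\cF(\varepsilon\mathsf L^2/k)$, by the bounds on $a$ and $\partial_ta$. The lemma follows from $\mathsf L^2\le Ck^{1/4}$.
\end{proof}

\subsection{The leading wave}

Fix a real $b\in C_c^\infty(-2,-1)$ with $\int b\,dr=0$ and $\int rb\,dr=1$. Define
\[
\cE(t)=\exp\Big(-T^{-3}\int_0^t|\xi|^2dt'\Big),\qquad c_0=\int_0^\infty e^{-2r^3/3}dr,\qquad
\phi=\frac{\kappa^3\varphi_i}{\pi\sqrt{2c_0}\,S^{2/3}\ell_\tau}.
\]
Note that $\cE\prec1$. In this slot the force is
\begin{equation}\label{g0}
g_0=2AT^{-2}\,b(t/T)\,\phi\,\cE\cos(k\Phi).
\end{equation}
The wave $g_0e_1$ belongs to $\cF(A)$. We apply Lemma~\ref{l:lin} to it. For $j=1$, equations \eqref{qz} have the explicit solution
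\[
q=AS\phi\,\cE\beta,\qquad \zeta=A\phi\,\ell_\tau\cE\int_{-2T}^t\Big(\frac{b(t'/T)}{T^2}-\frac{S^2\beta}{|\xi|^2}\Big)dt',\qquad
\beta(t)=-\frac1{ST^2}\int_{-2T}^t\xi_n\,b(t'/T)\,dt' .
\]
The function $\beta$ is bounded. By the moment conditions on $b$, for $t\ge-T$ we have $\beta=1$ and the first term in $\zeta$ integrates to zero. Hence the integral in $\zeta$ is $O(\varpi)$.

These formulas and \eqref{rec} express the amplitude as $a^0=A\varphi_i\,\mathsf a(t,\nabla U_0)$, with $\mathsf a$ real. Differentiating them shows that $\mathsf a$, and all its derivatives in the second argument, are $O(\varpi\jp{t/T}^{-\gamma})$ for every $\gamma$. There is no logarithmic loss. By the chain rule and \eqref{U0},
\begin{equation}\label{lead}
a^0\in\cA(A),\qquad \partial_\sigma a^0\in\cA(A/k).
\end{equation}

Since $|\xi|^2=\kappa^2+(\ell_n-St)^2$, we have $\int_{\mathbb R}S|\xi|^{-2}dt=\pi/\kappa$. For $t\ge0$, the integral in $\zeta$ therefore equals $-\pi S/\kappa+O(1/T+1/\jp t)$. From \eqref{rec} and the choice of $\phi$,
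\[
a^0_\perp=\frac{A\varphi_iS^{1/3}}{\sqrt{2c_0}}\,\cE\,\mathbf 1_{t>0}\,\tau_0+O\big(A\jp t^{-1}\jp{t/T}^{-2}\big).
\]
On bounded intervals of $r$ we have $\cE(Tr)-e^{-S^2r^3/3}\to0$ uniformly. Together with $\cE\prec1$, this gives $\int_{t>0}\cE^2dt=(c_0S^{-2/3}+o(1))T$. Also $\tau_0\to\tau$, by \eqref{U0}. Consequently, uniformly in space and in the slot,
\begin{equation}\label{imp}
2\int a^0_\perp\otimes a^0_\perp\,dt=A^2T\big(\varphi_i^2\,\tau\otimes\tau+o(1)\big).
\end{equation}

\subsection{Corrections and summation}

The wave just constructed, including its correction $a^c$, lies in $\cA(A)$. By Lemma~\ref{l:lin}, \eqref{pert} and \eqref{ids}, its residual $\mathcal W-g_0e_1$ lies in $\cF(Ak^{-3/4})$.

Suppose that a divergence-free wave in $\cA(A)$ has a residual in $\cF(\varepsilon)$, with $\varepsilon\le Ak^{-3/4}$. Apply Lemma~\ref{l:lin} to minus this residual, and add the resulting wave and pressure. The added wave lies in $\cA(\varepsilon k^{1/4})\subset\cA(Ak^{-1/2})$. By \eqref{pert} and \eqref{ids}, the new residual lies in
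\[
\cF\Big(\varepsilon k^{-3/4}+\frac{\varepsilon k^{1/4}}{kT}+AT\varepsilon k^{1/4}\Big)=\cF(\varepsilon k^{-3/4}).
\]
After a number of steps depending only on $N$ and $\delta$, the residual is $O(\nu^N)$.

Multiply the wave and its pressure by a fixed smooth function of $t/(kT)$, equal to $1$ for $t\le kT/4$ and to $0$ for $t\ge kT/2$. Where this function differs from $1$, the amplitudes and their derivatives $\partial^\alpha$ are $O(k^{-\gamma})$ for every $\gamma$. The residual therefore remains $O(\nu^N)$. The final amplitudes satisfy
\begin{equation}\label{final}
a_{\pm1}-a^0\in\cA(Ak^{-1/2}),\qquad a_j\in\cA(Ak^{-1/2})\quad\text{for }|j|\ge2 .
\end{equation}

Now add the fields of the $IJ$ slots. Their time supports are disjoint, so (a) holds. Statement (b) follows from \eqref{g0} and \eqref{ids}, since $\|g_0\|_{(2)}^2\le CJT\,A^2T^{-4}\le C\nu T^{-4}$. For (c), we have $|u'|\le CA\jp{t/T}^{-1}$ and $|\nabla u'|\le CAkT\le C$ in each slot, and $JA^2T\le\nu$.

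In each slot the stress is
\[
\Sigma=\nu^{-2}\sum_ja_j\otimes a_{-j},
\]
which does not contain the phase $\Phi$. By \eqref{lead} and \eqref{final}, $\Sigma\prec k^2$ and $\partial_\sigma\Sigma\prec k^{3/2}$. Since $ds=\nu\,dt$ and $J\nu Tk^2\le1$, the tensor $\Sigma$ has size $1$ and $\partial_\sigma\Sigma$ has size $k^{-1/2}$, uniformly in $\sigma$. Integration over $0\le\sigma\le h$ gives (e). The limit in (d) follows from \eqref{imp} and \eqref{final}, because $JA^2T/\nu\to1$ and $\sum_i\varphi_i^2=\varphi^2$. \qed

\section{Proof of Proposition~\ref{p:mean}}\label{a:mean}

We use Ladyzhenskaya's inequality $\|v\|_{L^4}^2\le C\|v\|\|\nabla v\|$ on $H^1_0(D)$. By assumption, $f$ is bounded in $L^1_sH^r$ for every $r$, its spatial derivatives are $O(k^2)$, and it vanishes for $s\ge s_*$. Also $\nu k^2\to0$, and we may assume $s_*\le1$.

\paragraph{(a)} The energy identities give the bound on $\int\|\nabla V\|^2ds$, and
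\[
\frac{d}{ds}\|V\|\le-\lambda_1\|V\|+\|f\|,\qquad \frac{d}{ds}\|\theta\|\le-\lambda_1\|\theta\|+C\|V\|+\nu\|f\| .
\]
These imply the exponential bound. The usual two-dimensional estimate \cite{T}
\[
\frac{d}{ds}\|\nabla V\|^2\le C\|V\|^2\|\nabla V\|^4+C\|f\|^2
\]
has a bounded Gronwall factor, so $\sup_s\|\nabla V\|\le Ck^2$.

Next apply the smoothing estimates of the Stokes and heat semigroups on unit time intervals. The $H^1$ bound controls $V\cdot\nabla V$ in $L^\infty L^{3/2}$, and hence $V$ in $L^\infty W^{1,4}$. This controls $V\cdot\nabla V$ in $L^\infty L^4$, and hence $V$ in $L^\infty C^1$. Treating $\nabla\cdot(V\theta)$ as a source, we then control $\theta$ in $L^\infty H^{3/4}$, $L^\infty H^{3/2}$ and $L^\infty C^1$ in turn. Each bound is a polynomial of fixed degree in $k$ and the previous bounds. This gives the exponent $n_0$.

\paragraph{(b)} Let $\omega=\curl V$ and $\chi\in C_c^\infty(D)$. Testing the vorticity equation with $\chi^2\omega$ gives
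\[
\frac12\frac{d}{ds}\|\chi\omega\|^2+\|\nabla(\chi\omega)\|^2=\int_D\big(|\nabla\chi|^2\omega^2+\chi\omega^2\,V\cdot\nabla\chi+\chi^2\omega\curl f_\perp\big).
\]
The middle term is at most
\[
C\|\omega\|\|V\|_{L^4}\|\chi\omega\|_{L^4}\le\tfrac12\|\nabla(\chi\omega)\|^2+C\|\nabla V\|^2\big(1+\|\chi\omega\|^2\big).
\]
By Gronwall's inequality, $\omega$ is bounded in $L^\infty(0,1;L^2_{\rm loc})$, uniformly in $\nu$.

Suppose that $\omega$ is bounded in $L^\infty H^r_{\rm loc}$ for some $r\ge0$. Interior elliptic regularity bounds $V$ in $L^\infty H^{r+1}_{\rm loc}$, so $V\omega$ is bounded in $L^\infty H^{r-1/4}_{\rm loc}$. In the equation
\[
(\partial_s-\Delta)(\chi\omega)=\chi\curl f_\perp-\chi\nabla\cdot(V\omega)-2\nabla\chi\cdot\nabla\omega-\omega\Delta\chi ,
\]
the first term on the right is bounded in $L^1H^{r+1/2}$ and the others in $L^\infty H^{r-5/4}$. The heat semigroup gains $7/4$ derivatives at the integrable cost $s^{-7/8}$, and the initial data vanish. Hence $\omega$ is bounded in $L^\infty H^{r+1/2}_{\rm loc}$.

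By induction, all spatial derivatives of $V$ are bounded on compact subsets of $D$ for $s\le1$. The same induction applies to $\theta$, starting from its $L^2$ bound. Its equation then bounds every $\partial^\alpha\partial_s\theta$ on $G$.

\paragraph{(c)} Let $(\theta',V')=\m[\Sigma']$, and let tildes denote primed minus unprimed quantities. Since
\[
(\partial_s+V\cdot\nabla-\Delta)(U+\theta)=\nu f_1-\Delta U,
\]
the maximum principle bounds $U+\theta$ on bounded time intervals. On such intervals the energy estimates for the differences are
\begin{equation}\label{diff}
\begin{aligned}
\frac{d}{ds}\|\tilde V\|^2&\le C\|\nabla V\|^2\|\tilde V\|^2+2\|\tilde f\|\|\tilde V\|,\\
\frac{d}{ds}\|\tilde\theta\|^2&\le\sup|U+\theta|^2\,\|\tilde V\|^2+2\nu\|\tilde f\|\|\tilde\theta\| .
\end{aligned}
\end{equation}
Thus $\|\tilde V\|+\|\tilde\theta\|\le Ch$ for $s\le1$. On each disc $B_i$, interpolate between this bound and the bounds of arbitrarily high order from (b). The result is $|\partial^\alpha\tilde V|+|\partial^\alpha\tilde\theta|\le C_{\alpha,\rho}h^{1-\rho}$. Subtracting the equations for $\theta'$ and $\theta$ gives the same bound for $\partial^\alpha\partial_s\tilde\theta$.

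\paragraph{(d)} For a smooth, compactly supported, divergence-free field $\psi$,
\[
\int_DV(s_*)\cdot\psi=\int_0^{s_*}\!\!\int_D\big(V\cdot\Delta\psi+(V\otimes V+\Sigma_\perp):\nabla\psi\big)\,ds\longrightarrow\int_DV_\varphi\cdot\psi .
\]
Hence $V(s_*)\to V_\varphi$ weakly in $H$. After $s_*$ the equation is unforced. Let $V^0$ be the unforced solution with initial value $V_\varphi$. The Aubin--Lions lemma and uniqueness of weak solutions in two dimensions \cite{T} give $V(s_*+\cdot)\to V^0$ in $L^2(0,s_0;L^2)$ for every $s_0$. Since $s_*\to0$, also $V\to V^0$ in that space. The second inequality in \eqref{diff} now gives $\theta\to\Theta[V_\varphi]$ in $L^\infty(0,s_0;L^2)$. The exponential bound in (a), which also holds for $\Theta[V_\varphi]$, extends the convergence to all $s\ge0$. \qed

\medskip
With $f=0$, inequalities \eqref{diff} and the exponential bound also prove the continuity of $V_0\mapsto\Theta[V_0]$ used in Section~\ref{s:ex}.

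\section{Proof of Proposition~\ref{p:exact}}\label{a:exact}

Put $\tilde U=Ue_1+\tilde u$. By Propositions~\ref{p:wave}(c) and~\ref{p:mean}(a), for small $\nu$ we have $|\tilde U|+|\nabla\tilde U|+|\nabla(U+\theta)|\le K:=\nu^{-n_0}$. Set
\[
\Lambda=\frac{8K^2}{\nu^2\lambda_1},\qquad M=\nu\Lambda .
\]
Let $\Pi$ be the orthogonal projection onto the scalar Dirichlet eigenfunctions of $-\Delta$ in $\Omega$ with eigenvalues at most $\Lambda$. Let $w$ be the maximal strong solution of
\begin{equation}\label{weq}
\partial_tw+(\tilde U+w)\cdot\nabla w+w\cdot\nabla\tilde U+\nabla p-\nu\Delta w=-R-M(\Pi w_1)e_1,\qquad\nabla\cdot w=0,
\end{equation}
with zero initial and wall values. Define $g_1=-M\Pi w_1$. Then $\tilde u+w$ solves \eqref{NS} with the force $(g_0+g_1)e_1$. Once $w$ has been found, $g_1$ is a fixed function of space and time.

The energy identity for \eqref{weq} is
\begin{multline*}
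\frac12\frac{d}{dt}\|w\|^2+\nu\|\nabla w\|^2+M\|\Pi w_1\|^2\\
=-\int_\Omega w_1\,w\cdot\nabla(U+\theta)-\nu\int_\Omega w\cdot(w\cdot\nabla V)+\int_\Omega u'\cdot(w\cdot\nabla w)-\int_\Omega R\cdot w .
\end{multline*}
The first term on the right is the only large one, and it contains the factor $w_1$. Since $\Lambda\|w_1\|^2\le\Lambda\|\Pi w_1\|^2+\|\nabla w_1\|^2$, it is at most
\[
K\|w_1\|\|w\|\le\frac{\nu\Lambda}4\|w_1\|^2+\frac{K^2}{\nu\Lambda}\|w\|^2\le\frac M4\|\Pi w_1\|^2+\frac{3\nu}8\|\nabla w\|^2 .
\]
By Ladyzhenskaya's inequality on each cross-section, the second term is at most $C\nu\|\nabla V\|\|w\|\|\nabla w\|$. The third is at most $\sup_\Omega|u'|\,\|w\|\|\nabla w\|$, and the fourth at most $C\|R\|\|\nabla w\|$. Spending $\frac\nu8\|\nabla w\|^2$ on each of these three terms, we obtain
\begin{equation}\label{wen}
\frac{d}{dt}\|w\|^2+\frac\nu2\|\nabla w\|^2\le C\Big(\nu\|\nabla V\|^2+\frac1\nu\sup_\Omega|u'|^2\Big)\|w\|^2+\frac C\nu\|R\|^2 .
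\end{equation}
By Propositions~\ref{p:wave}(c) and~\ref{p:mean}(a), the coefficient of $\|w\|^2$ has a time integral bounded independently of $\nu$. Since $t_*\le1/\nu$, on the interval of existence we get
\begin{equation}\label{wsmall}
\sup_t\|w\|^2+\nu\int\|\nabla w\|^2dt\le C\nu^{2N-2}.
\end{equation}

Testing \eqref{weq} with the Stokes operator applied to $w$ gives the standard estimate
\[
\frac{d}{dt}\|\nabla w\|^2\le\frac C{\nu^3}\|\nabla w\|^6+\frac C\nu(K^2+M^2)\|\nabla w\|^2+\frac C\nu\|R\|^2 .
\]
As long as $\|\nabla w\|\le1$, integration and \eqref{wsmall} give $\|\nabla w\|^2\le C\nu^{2N-4n_0-6}$. For small $\nu$, the norm $\|\nabla w\|$ therefore never reaches $1$, and the strong solution is global. Inequality \eqref{wen} and Poincar\'e's inequality then show that $\|w(t)\|\to0$.

Finally, the embedding $H^2(\Omega)\subset C(\overline\Omega)$ shows that $g_1$ is continuous and that
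\[
\sup|g_1|\le CM\Lambda\|w\|_{(\infty)}\le C\nu^{N-4n_0-4}=C\nu^4 .
\]
By \eqref{wsmall}, both $\|g_1\|_{(2)}\le CM\nu^{N-3/2}$ and $\|w\|_{(\infty)}$ are also $O(\nu^4)$. \qed

\section{Proofs of Proposition~\ref{p:sc} and Corollary~\ref{c:gain}}\label{a:gain}

\begin{proof}[Proof of Proposition~\ref{p:sc}]
For streamwise constant flows the two energy balances separate:
\[
\frac{d}{dt}\|u_\perp\|\le-\nu\lambda_1\|u_\perp\|+\|d_\perp\|,\qquad
\frac{d}{dt}\|u_1\|\le-\nu\lambda_1\|u_1\|+\sup|\nabla U|\,\|u_\perp\|+\|d_1\| .
\]
Convolution with $e^{-\nu\lambda_1t}$ has norm $Re/\lambda_1$ on both $L^2(0,\infty)$ and $L^\infty(0,\infty)$. This gives the inequality. If $d_\perp=0$, then $u_\perp=0$ and $u_1$ solves the forced heat equation. A small multiple of the first Dirichlet eigenfunction, applied over longer and longer time intervals, gives ratios that tend to $Re/\lambda_1$ in both norms.
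\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:gain}]
We first find $\varphi$ with $V_\varphi\cdot\nabla U\not\equiv0$. Suppose that there is none. Every $\varrho\in C_c^\infty(D_*)$ is a difference of two squares of such functions, since $4\varrho=(\chi+\varrho)^2-(\chi-\varrho)^2$ for a cutoff $\chi$ equal to $1$ on $\supp\varrho$. So we would have
\begin{equation}\label{deg}
\nabla U\cdot\mathbb P\nabla\cdot(\varrho\,\tau\otimes\tau)=0\qquad\text{for all }\varrho\in C_c^\infty(D_*).
\end{equation}
Choose a small disc in $D_*$ and an orthonormal pair of constant vectors $e,e^\perp$, neither of which is parallel to $\tau$ anywhere on the disc. Put $\psi=e\cdot(y,z)$ and $\varrho=\lambda^{-1}\varrho_0\sin(\lambda\psi)$, where $\varrho_0\not\equiv0$ is supported in the disc. As $\lambda\to\infty$,
\[
\nabla\cdot(\varrho\,\tau\otimes\tau)=\varrho_0(e\cdot\tau)\,\tau\cos(\lambda\psi)+O(1/\lambda).
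\]
Up to $O(1/\lambda)$, the component along $e$ is the gradient of a compactly supported function, and the component along $e^\perp$ is the rotated gradient of one. The left side of \eqref{deg} is therefore
\[
\varrho_0\,(e\cdot\tau)(e^\perp\cdot\tau)(e^\perp\cdot\nabla U)\cos(\lambda\psi)+O(1/\lambda)\qquad\text{in }L^2 .
\]
This does not tend to zero in $L^2$, which is a contradiction.

For the resulting $\varphi$ we have $\Theta[V_\varphi]\not\equiv0$. Otherwise \eqref{mean} would give $V(s)\cdot\nabla U=0$ for all $s>0$, and by continuity in $L^2$ also for $s=0$. Thus $\|\Theta[V_\varphi](s)\|$ is bounded below on some interval of $s$. Theorem~\ref{t:main} then gives $\|u\|_{(\infty)}\ge c$ and $\|u\|_{(2)}\ge c\,Re^{1/2}$ for large $Re$.

We may assume $\epsilon<1/6$. The force that the theorem provides for $\epsilon/2$ is allowed in Definition~\ref{d:gain}, and both ratios are at least $c\,Re^{5/3-\epsilon/2}$. This exceeds $Re^{5/3-\epsilon}$ for large $Re$. Finally, integrating \eqref{diss} from the zero state gives $\eta_x\ge\eta_x^{(2)}$.
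\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AVGP} M. Ahmadi, G. Valmorbida, D. Gayme and A. Papachristodoulou, A framework for input-output analysis of wall-bounded shear flows, arXiv:1802.04974 (2018).
\bibitem{BGM} J. Bedrossian, P. Germain and N. Masmoudi, On the stability threshold for the 3D Couette flow in Sobolev regularity, \emph{Ann. of Math.} 185 (2017).
\bibitem{BDJ} D. Bo\v{z}i\'c, A. Dwivedi and M. R. Jovanovi\'c, From oblique-wave forcing to streak reinforcement: a perturbation-based frequency-response framework, arXiv:2602.09137 (2026).
\bibitem{C02} S. J. Chapman, Subcritical transition in channel flows, \emph{J. Fluid Mech.} 451 (2002).
\bibitem{CWZ} Q. Chen, D. Wei and Z. Zhang, Transition threshold for the 3D Couette flow in a finite channel, arXiv:2006.00721 (2020).
\bibitem{CL} J.-M. Coron and P. Lissy, Local null controllability of the three-dimensional Navier--Stokes system with a distributed control having two vanishing components, \emph{Invent. Math.} 198 (2014).
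\bibitem{DS13} C. De Lellis and L. Sz\'ekelyhidi, Dissipative continuous Euler flows, \emph{Invent. Math.} 193 (2013).
\bibitem{FI93} B. F. Farrell and P. J. Ioannou, Optimal excitation of three-dimensional perturbations in viscous constant shear flow, \emph{Phys. Fluids A} 5 (1993).
\bibitem{HS10} P. Hall and S. Sherwin, Streamwise vortices in shear flows: harbingers of transition and the skeleton of coherent structures, \emph{J. Fluid Mech.} 661 (2010).
\bibitem{HS91} P. Hall and F. T. Smith, On strongly nonlinear vortex/wave interactions in boundary-layer transition, \emph{J. Fluid Mech.} 227 (1991).
\bibitem{JH71} D. D. Joseph and W. Hung, Contributions to the nonlinear theory of stability of viscous flow in pipes and between rotating cylinders, \emph{Arch. Ration. Mech. Anal.} 44 (1971).
\bibitem{J04} M. R. Jovanovi\'c, \emph{Modeling, analysis, and control of spatially distributed systems}, PhD thesis, University of California, Santa Barbara (2004).
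\bibitem{JB05} M. R. Jovanovi\'c and B. Bamieh, Componentwise energy amplification in channel flows, \emph{J. Fluid Mech.} 534 (2005).
\bibitem{LH91} A. Lifschitz and E. Hameiri, Local stability conditions in fluid dynamics, \emph{Phys. Fluids A} 3 (1991).
\bibitem{MCK} M. McCormack, G. P. Chini and R. R. Kerswell, Non-normal weakly nonlinear analysis: asymptotic consistency and non-universality, arXiv:2606.23059 (2026).
\bibitem{M67} H. K. Moffatt, The interaction of turbulence with strong wind shear, in \emph{Atmospheric Turbulence and Radio Wave Propagation}, Nauka, Moscow (1967).
\bibitem{RSC} G. Rigas, D. Sipp and T. Colonius, Non-linear input/output analysis: application to boundary layer transition, arXiv:2001.09440 (2020).
\bibitem{SH92} P. J. Schmid and D. S. Henningson, A new mechanism for rapid transition involving a pair of oblique waves, \emph{Phys. Fluids A} 4 (1992).
\bibitem{T} R. Temam, \emph{Navier--Stokes Equations: Theory and Numerical Analysis}, AMS Chelsea (2001).
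\bibitem{Ctrl1} Global controllability of the Navier--Stokes equations with no-slip walls, preprint, arXiv:2612.21185.
\bibitem{Ctrl2} Small time global controllability of Navier--Stokes equations, preprint, arXiv:2612.24492.
\bibitem{Turb} On the turbulence threshold for Couette and Poiseuille flows, preprint, arXiv:2612.46018.
\bibitem{Pipe} Transition threshold conjecture for the pipe Poiseuille flow, preprint, arXiv:2612.46348.
\end{thebibliography}

\end{document}
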